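\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[english]{babel}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\P{{\mathcal P}}
\def\E{{\mathcal E}}
\def\eps{\varepsilon}
\DeclareMathOperator{\diam}{diam}

\makeatletter
\newcommand{\proofpart}[2]{%
  \par\addvspace{\medskipamount}%
  \noindent\emph{Step #1: #2}\par\nobreak
  \addvspace{\smallskipamount}\@afterheading}
\makeatother

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\title{Robust Cantor Sets of Stationary Equilibria in Discrete-time Mean-field Games under Discounted Cost Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
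In this paper, we ask whether a typical discounted mean-field game has finitely many stationary equilibria. We consider games on compact state spaces with unique optimal actions, whose optimally controlled state process has Dobrushin coefficient at most $\theta<1$ and is, in the Wasserstein metric, $K$-Lipschitz in the state and Lipschitz in the mean-field term. If the agents interact through $m$ aggregates, then for almost every shift of the aggregates the equilibrium set is finite when $K<1$, and has Hausdorff dimension at most $m\log K/\log(1/\theta)$ when $K>1$. We then show that this bound is sharp, so that generic finiteness fails. More precisely, if $K>1$ and the discount factor satisfies $\beta K^2<\theta$, we construct a state space and an open set of $C^2$ games with a fixed two-valued noise, in which every game has a Cantor set of equilibria whose dimension is at least this bound minus a prescribed tolerance. The open set is centered at a Lasry--Lions monotone potential game with arbitrarily weak coupling. Every equilibrium in the Cantor set is robust to small misspecifications of the cost and the dynamics, and the number of equilibria of interpolating finite models grows at least like a power of the number of states.
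\end{abstract}

\section{Introduction}

This paper is concerned with the number of stationary equilibria of discrete-time mean-field games (MFGs) with infinite-horizon discounted cost, and with the consequences for robustness and finite model approximation. In these games, a representative agent takes the distribution of the population as given and solves a Markov decision problem. A stationary mean-field equilibrium is a distribution that is invariant under the resulting optimal policy, together with that policy. If there are finitely many equilibria, each of them can be followed as the model is perturbed, and a numerical method can aim to resolve them all. Without local uniqueness, it is no longer clear which equilibrium an approximate model is approximating.

Mean-field games originate in the work of Lasry and Lions \cite{LaLi07} and of Huang, Malham\'e, and Caines \cite{HuMaCa06}. Stationary equilibria of discrete-time games with a continuum of agents appeared earlier in economics \cite{JoRo88,Hop92}, often in models where agents exit and are replaced by new entrants. Existence results for discounted discrete-time MFGs can be found in \cite{AdJoWe15,SaBaRa18}.

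The computation of stationary equilibria has mostly been studied under contraction conditions. A value iteration algorithm was analyzed in \cite{AnKaSa20}, and recent work gives contraction conditions for regularized games with several populations \cite{AyBa26} or with average reward \cite{AkSaAnKa26}. Without such conditions the problem is PPAD-complete \cite{YaGoHe24}, although algorithms are available when the agents interact through a few aggregates \cite{Lig25}. Our starting point is the work of Ayd{\i}n and Saldi \cite{AySa23}, who prove that stationary equilibria are robust to misspecified dynamics and can be approximated by quantizing the state space. Their robustness theorems require the nominal equilibrium to be unique, and their sufficient condition for uniqueness forces the optimally controlled state process to contract the Wasserstein metric. This is much more than ergodicity, and it does not follow from weak coupling.

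The classical substitute for uniqueness is generic finiteness. Almost every smooth exchange economy \cite{Deb70}, finite game \cite{Har73}, and finite stochastic game \cite{HaLa00,DoEs10} has finitely many equilibria (Markov perfect ones in the last case). For MFGs, Neumann \cite{Neu20} shows that all stationary equilibria of a generic game with finitely many states and actions persist under perturbation. Bressan and Nguyen \cite{BrNg22} study generic properties of deterministic finite-horizon MFGs and exhibit open sets of games with several solutions. One might therefore expect a typical smooth and uniformly ergodic MFG to have finitely many stationary equilibria, and only one if the coupling is weak.

We show that both expectations are false, and we determine by how much they can fail. The reason lies in the discounted criterion. Suppose that an agent survives each period with probability $\theta$, and that nearby trajectories of survivors separate by a factor $\Lambda$ per period. The agent gives weight $(\beta\theta)^t$ to her position $t$ periods ahead, whereas the stationary population gives weight proportional to $\theta^t$ to the agents of age $t$. If
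\[
\beta\theta\Lambda^2<1<\theta\Lambda ,
\]
then the agent's problem is regular and stable under perturbation, but the response of the population is a Weierstrass-type function. The equilibrium equation then has a fractal set of solutions, which no small smooth perturbation removes. To our knowledge, no open set of smooth MFGs with infinitely many equilibria was previously known.

The closest earlier result that we know of comes from dynamical systems. S\'elley \cite{Sel21} constructs a self-consistent interval map with at least two absolutely continuous invariant measures at every positive coupling strength, by exploiting a response that is log-Lipschitz but not Lipschitz; see \cite{Bal14} for the failure of linear response in general. That result concerns a specific family of discontinuous maps without control. Our proofs also adapt several known tools. The H\"older estimate in Lemma~\ref{lem:response} is a two-norm interpolation of the kind used in \cite{KeLi99}, and Theorem~\ref{thm:generic} uses the covering argument behind Eilenberg's inequality \cite[2.10.25]{Fed69}. The coordinates in Lemma~\ref{lem:reduction} come from the structural stability of expanding maps \cite{Shu69}. The induction in Lemma~\ref{lem:zeros} follows the idea of the blenders of Bonatti and D\'iaz \cite{BoDi96}.

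\subsection{Contributions}

We work on compact state spaces under Assumption~\ref{as:reg}: optimal actions are unique, and the optimally controlled process has Dobrushin coefficient at most $\theta<1$ and Wasserstein Lipschitz constants $K$ in the state and $L$ in the mean-field term. For $K>1$, we put
\begin{equation}\label{eq:exponents}
\kappa=\frac{\log(1/\theta)}{\log K},\qquad \alpha=\frac{\log(1/\theta)}{\log(K/\theta)}=\frac{\kappa}{1+\kappa}.
\end{equation}
Diameters and dimensions of sets of equilibria refer to the state-measures and the Wasserstein metric.

\begin{itemize}
\item[1.] In Theorem~\ref{thm:diam}, we show that for $K>1$ the equilibrium set has diameter $O(L^{\kappa})$. In Theorem~\ref{thm:generic}, we consider games with $m$ aggregates. For almost every shift of the aggregates, the equilibrium set is finite if $K<1$, and has Hausdorff dimension at most $m/\kappa$ if $K>1$.
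\item[2.] Theorem~\ref{thm:main} is our main result. Given $K>1$ with $\beta K^2<\theta$ and a small $\gamma>0$, we construct a state space and an open ball of $C^2$ games with a fixed two-valued noise, such that \emph{every} game in the ball has a Cantor set of equilibria of dimension at least $m/\kappa-\gamma$. The center of the ball is a real-analytic, monotone potential game with $m$ aggregates and arbitrarily weak coupling, whose dynamics do not depend on the population. For every discount factor, the parameters can be chosen with $K$ arbitrarily close to $1$ and with arbitrarily large dimension, even when $m=1$.
\item[3.] In Corollary~\ref{cor:sharp}, we prove that the exponents $\kappa$ and $m/\kappa$ in item 1 are sharp for all $\beta$, $\theta$, and $K>1$. In particular, $K=1$ is the threshold for generic finiteness in this class of games.
\item[4.] In Theorem~\ref{thm:robust}, we show that every equilibrium in the Cantor set of item 2 is approximated, at a H\"older rate, by equilibria of any weakly continuous model that is uniformly close to the nominal one. Hence robustness to misspecification does not select finitely many equilibria. By Corollary~\ref{cor:finite}, interpolating finite models of these games have a number of equilibria that grows at least like a power of the number of states.
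\end{itemize}

\section{Mean-field Games}

A game is a tuple $(X,A,p,c,\beta)$. The state space $(X,d)$ is a compact metric space, the action space $A$ is a compact convex subset of a Euclidean space, and $\beta\in(0,1)$ is the discount factor. The one-stage cost $c:X\times A\times\P(X)\to\R$ and the transition probability $p:X\times A\times\P(X)\to\P(X)$ are continuous, where $\P(X)$ carries the weak topology. For a finite signed measure $\nu$ of total mass zero, let
\[
\|\nu\|_*=\sup\Big\{\int_X g\,d\nu:\ g\text{ is $1$-Lipschitz}\Big\}.
\]
Then $W_1(\mu,\nu)=\|\mu-\nu\|_*$ is the Wasserstein metric of order $1$, which metrizes the weak topology \cite[Chapter 6]{Vil09}. We write $|\cdot|$ for the Euclidean norm and the associated operator norms, $|\cdot|_\infty$ for the maximum norm, and $\dim_H$ for Hausdorff dimension.

Given a state-measure $\mu\in\P(X)$ and a stationary policy $\pi:X\to\P(A)$, let
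\[
J_\mu(\pi)=E^{\pi}\Big[\sum_{t=0}^\infty\beta^t c(x(t),a(t),\mu)\Big],
\]
where $x(0)\sim\mu$, $a(t)\sim\pi(\cdot|x(t))$, and $x(t+1)\sim p(\cdot|x(t),a(t),\mu)$.

\begin{definition}
A pair $(\pi,\mu)$ is a stationary \emph{mean-field equilibrium} if $\pi$ minimizes $J_\mu$ and
\begin{equation}\label{eq:inv}
\mu(\cdot)=\int_{X\times A}p(\cdot|x,a,\mu)\,\pi(da|x)\,\mu(dx).
\end{equation}
The set of state-measures of all such equilibria is denoted by $\E\subset\P(X)$.
\end{definition}

By dynamic programming \cite{HeLa96}, the equations
\[
Q_\mu(x,a)=c(x,a,\mu)+\beta\int_X V_\mu(y)\,p(dy|x,a,\mu),\qquad V_\mu(x)=\min_{a\in A}Q_\mu(x,a)
\]
have a unique continuous solution. It is jointly continuous in $(x,a,\mu)$, and $\min_\pi J_\mu(\pi)=\int V_\mu\,d\mu$. If \eqref{eq:inv} holds, then
\[
(1-\beta)\Big(J_\mu(\pi)-\int_X V_\mu\,d\mu\Big)=\int_{X\times A}\big(Q_\mu(x,a)-V_\mu(x)\big)\,\pi(da|x)\,\mu(dx).
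\]
Therefore, a pair satisfying \eqref{eq:inv} is an equilibrium exactly when $\mu\otimes\pi$ is concentrated on $\{Q_\mu=V_\mu\}$.

\begin{assumption}\label{as:reg}
For all $(x,\mu)$, the function $Q_\mu(x,\cdot)$ has a unique minimizer $a_\mu(x)$. There are $\theta\in(0,1)$ and $K,L>0$ such that the kernels $P_\mu(\cdot|x)=p(\cdot|x,a_\mu(x),\mu)$ satisfy, for all $x,y,\mu,\nu$ and all Borel sets $B$,
\begin{itemize}
\item[a)] $|P_\mu(B|x)-P_\mu(B|y)|\le\theta$,
\item[b)] $W_1(P_\mu(\cdot|x),P_\mu(\cdot|y))\le K\,d(x,y)$,
\item[c)] $W_1(P_\mu(\cdot|x),P_\nu(\cdot|x))\le L\,W_1(\mu,\nu)$.
\end{itemize}
\end{assumption}

By part a), the map $\nu\mapsto\nu P_\mu$ contracts total variation by the factor $\theta$. Hence $P_\mu$ has a unique invariant measure, which we denote by $R(\mu)$, and $\E$ is the set of fixed points of $R$.

\begin{remark}
Suppose that \cite[Assumption 1]{AySa23} holds with a constant weight function and $\beta K_2<1$, in the notation of that paper. The Lipschitz bounds in the proof of \cite[Lemma 3]{AySa23} then give b) and c), with $K=K_2(1+K_F/\rho)$. The contraction condition of \cite[Theorem 1]{AySa23} implies $K<1$. Assumption~\ref{as:reg} replaces this restriction by uniform ergodicity.
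\end{remark}

\section{Size of the Set of Mean-field Equilibria}

In this section, we bound the diameter and the generic dimension of $\E$. Both bounds rest on the modulus of continuity of $R$. For $s\ge0$, define
\[
\omega(s)=\inf_{n\ge0}\Big\{s\sum_{j=0}^{n-1}K^j+\theta^n\diam X\Big\}.
\]
We use the exponent $\alpha$ from \eqref{eq:exponents} if $K>1$, and we set $\alpha=1$ if $K<1$.

\begin{lemma}\label{lem:response}
Suppose Assumption~\ref{as:reg} holds with $K\ne1$. Then $\omega(s)\le Cs^\alpha$, where $C$ depends only on $\theta$, $K$, and $\diam X$. Moreover, for all $\mu,\nu\in\P(X)$,
\[
W_1(\nu,R(\mu))\le\omega\big(W_1(\nu,\nu P_\mu)\big),\qquad W_1(R(\nu),R(\mu))\le\omega\big(LW_1(\mu,\nu)\big).
\]
\end{lemma}

\begin{proof}
If $K<1$, letting $n\to\infty$ gives $\omega(s)\le s/(1-K)$. Let $K>1$. The cases $s=0$ and $s\ge1$ are immediate. For $0<s<1$, choose $n$ with $(\theta/K)^n\le s<(\theta/K)^{n-1}$. Then $\theta^n\le s^\alpha$ and $K^ns\le(K/\theta)\theta^n$, which gives the bound on $\omega$.

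Parts a) and b) of Assumption~\ref{as:reg} imply
\begin{equation}\label{eq:twonorm}
W_1(\nu P_\mu^n,\nu'P_\mu^n)\le\min\{K^nW_1(\nu,\nu'),\ \theta^n\diam X\}.
\end{equation}
The first inequality follows by passing from $\nu$ to $R(\mu)$ through $\nu P_\mu,\dots,\nu P_\mu^n$. The second follows by applying the first to $R(\nu)=R(\nu)P_\nu$ and using part c).
\end{proof}

In particular, $R$ is continuous, and $\E\neq\emptyset$ by Schauder's theorem. The next result shows that the iteration $\mu_{n+1}=\mu_nP_{\mu_n}$, even with errors, locates the equilibria of a weakly coupled game up to the resolution $L^\kappa$.

\begin{theorem}\label{thm:diam}
Suppose Assumption~\ref{as:reg} holds with $K>1$. Let $\mu_*\in\E$, and let $(\mu_n)_n$ satisfy $\limsup_nW_1(\mu_{n+1},\mu_nP_{\mu_n})\le\delta$. Then
\[
\limsup_n W_1(\mu_n,\mu_*)\le C(L^\kappa+\delta^\alpha),
\]
where $C$ depends only on $\theta$, $K$, and $\diam X$. In particular, $\diam\E\le CL^\kappa$.
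\end{theorem}

\begin{proof}
Let $r=\limsup_nW_1(\mu_n,\mu_*)$ and $P=P_{\mu_*}$. Then $\limsup_nW_1(\mu_{n+1},\mu_nP)\le Lr+\delta$. By \eqref{eq:twonorm}, for each $k$,
\[
W_1(\mu_{n+k},\mu_*)\le\sum_{j=0}^{k-1}K^j\,W_1(\mu_{n+k-j},\mu_{n+k-j-1}P)+\theta^k\diam X .
\]
Hence $r\le\omega(Lr+\delta)\le C(Lr)^\alpha+C\delta^\alpha$. So $r\le2C(Lr)^\alpha$ or $r\le2C\delta^\alpha$, and the claim follows because $\alpha/(1-\alpha)=\kappa$. For the last statement, take a constant sequence in $\E$.
\end{proof}

We now turn to generic statements. Let $\varphi:X\to\R^m$ be Lipschitz, and let $z(\mu)=\int\varphi\,d\mu$. A \emph{game with $m$ aggregates} is given by data $c(x,a,z)$ and $p(\cdot|x,a,z)$, defined for $z$ in a compact set $U\subset\R^m$. A vector $h\in\R^m$ is an \emph{admissible shift} if $z(\mu)+h\in U$ for all $\mu$. Substituting $z=z(\mu)+h$ then defines an MFG, whose equilibrium set is denoted by $\E_h$.

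\begin{theorem}\label{thm:generic}
Consider a game with $m$ aggregates that satisfies Assumption~\ref{as:reg} with $z,z'\in U$ in place of $\mu,\nu$ and $|z-z'|$ in place of $W_1(\mu,\nu)$. For Lebesgue-almost every admissible shift $h$, the following hold:
\begin{itemize}
\item[i)] If $K<1$, then $\E_h$ is finite.
\item[ii)] If $K\ge1$, then $\dim_H\E_h\le m\log K/\log(1/\theta)$.
\end{itemize}
\end{theorem}

\begin{proof}
The case $K=1$ follows from the case $K>1$ by letting $K\downarrow1$ along a sequence, so assume $K\ne1$. As in Lemma~\ref{lem:response}, the invariant measure $R(z)$ of $P_z$ is $\alpha$-H\"older in $z\in U$. So is $\Phi(z)=z-\int\varphi\,dR(z)$. If $\mu\in\E_h$ and $z=z(\mu)+h$, then $\mu=R(z)$ and $\Phi(z)=h$. Thus $\E_h\subset R(\Phi^{-1}(h))$.

Cover $U$ by $O(2^{nm})$ closed dyadic cubes of side $2^{-n}$. Let $N_n(h)$ be the number of these cubes that meet $\Phi^{-1}(h)$. The part of $U$ in each cube is mapped by $\Phi$ onto a compact set of measure $O(2^{-nm\alpha})$. Therefore
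\[
\int_{\R^m}N_n(h)\,dh=O\big(2^{nm(1-\alpha)}\big).
\]
If $K<1$, then $\alpha=1$, and Fatou's lemma gives $\#\Phi^{-1}(h)\le\liminf_nN_n(h)<\infty$ for almost every $h$. If $K>1$, the Borel--Cantelli lemma gives, for almost every $h$, that $N_n(h)\le n^22^{nm(1-\alpha)}$ for all large $n$. The set $\E_h$ is covered by $N_n(h)$ sets of diameter $O(2^{-n\alpha})$. Hence $\dim_H\E_h\le m(1-\alpha)/\alpha=m/\kappa$.
\end{proof}

\section{Open Sets of MFGs with Cantor Sets of Equilibria}\label{sec:cantor}

The aim of this section is to show that the positive dimension allowed by Theorem~\ref{thm:generic} does occur, and that it occurs throughout an open set of smooth games.

\subsection{Construction of the Games}

Fix $m\ge1$, $\beta,\theta\in(0,1)$, $K>1$, and $0<\gamma<m/\kappa$. For an integer $\ell\ge1$, put
\[
b=\lceil(K/\theta)^\ell\rceil-1,\qquad\Lambda=b^{1/\ell},\qquad q=\theta^\ell .
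\]
Then $\theta\Lambda<K$, and $\theta\Lambda\to K$ as $\ell\to\infty$. Since $qb=(\theta\Lambda)^\ell$, we can fix $\ell$ so large that
\begin{equation}\label{eq:param}
q\le\frac15,\qquad qb\ge168,\qquad\frac{\log(1/q)}{\log(qb)}\le\kappa+\gamma,\qquad\frac{m\log(qb/56)}{\log(1/q)}\ge\frac m\kappa-\gamma .
\end{equation}
Define $\alpha_*\in(0,1)$ by $\theta=\Lambda^{-\alpha_*}$, or equivalently by $q=b^{-\alpha_*}$.

The state space consists of an entry state $o$ and $\ell$ flat tori:
\[
X=\{o\}\sqcup X_0\sqcup\dots\sqcup X_{\ell-1},\qquad X_j=\R^m/\Lambda^j\Z^m .
\]
Points in different components are at distance $b\sqrt m$, which is the diameter of $X$. For $x\in\R^m$ and an integer $t\ge0$, we write $[x]_t$ for the class of $x$ in $X_{t\bmod\ell}$. The map $[x]_t\mapsto[\Lambda x]_{t+1}$ is well defined because $\Lambda^\ell=b$ is an integer. The action space is $A=[-1,1]^m$. Let
\[
\varphi(x)=(\sin2\pi x_1,\dots,\sin2\pi x_m).
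\]
We regard $\varphi$ both as a function on $\R^m$ and as a function on $X$ that vanishes outside $X_0$. As before, $z(\mu)=\int\varphi\,d\mu$, so that $|z(\mu)-z(\nu)|\le2\pi W_1(\mu,\nu)$.

For a function $\psi$ on $X\times A\times\P(X)$ that is $C^2$ in $(x,a)$, set
\[
\|\psi\|=\sup_\mu\|\psi(\cdot,\cdot,\mu)\|_{C^2}+\sup_{\mu\ne\nu}\frac{\|\psi(\cdot,\cdot,\mu)-\psi(\cdot,\cdot,\nu)\|_{C^1}}{W_1(\mu,\nu)} .
\]
Given $\eps>0$, an $\R^m$-valued function $u$, and a real-valued function $v$, consider the game
\begin{align*}
c(x,a,\mu)&=\tfrac12|a|^2+\eps\,\varphi(x)\cdot z(\mu)+v(x,a,\mu),\\
p(\cdot|x,a,\mu)&=(1-\theta)\delta_o+\theta\,\delta_{f(x,a,\mu)},
\end{align*}
where
\[
f(o,a,\mu)=[a+u(o,a,\mu)]_0,\qquad f([x]_t,a,\mu)=[\Lambda x+u([x]_t,a,\mu)]_{t+1}.
\]
Thus an entrant chooses an initial position, and she then moves through the tori until she is sent back to $o$.

\begin{definition}
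For $\eta>0$ and $0<\eps\le\eta$, let $\mathcal U_\eps$ be the set of these games with $\|u\|+\|v\|<\eta\eps$. The game with $u=0$ and $v=0$ is the \emph{center} of $\mathcal U_\eps$.
\end{definition}

The center has real-analytic data, and its dynamics do not depend on $\mu$. Its coupling $\eps\varphi(x)\cdot z(\mu)$ is the derivative of the convex potential $\frac\eps2|z(\mu)|^2$. It is monotone in the sense of Lasry and Lions, since
\[
\int_X\eps\,\varphi\cdot(z(\mu)-z(\nu))\,d(\mu-\nu)=\eps|z(\mu)-z(\nu)|^2\ge0 .
\]

\begin{remark}\label{rem:open}
The dynamics have the form $x(t+1)=F(x(t),a(t),\mu,w(t))$, where the $w(t)$ are independent Bernoulli variables with mean $\theta$, $F(\cdot,1)=f$, and $F(\cdot,0)\equiv o$. Since $o$ is isolated, any map that is uniformly close to $F(\cdot,0)$ is again identically $o$. Hence $\mathcal U_\eps$ is open, in the $C^2$ topology described by $\|\cdot\|$, among all pairs $(F,c)$ on $X$ and $A$ with this noise. The perturbations may depend on the whole of $\mu$, and not only on $z(\mu)$.
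\end{remark}

In the rest of the paper, $C$ and the constants in $O(\cdot)$ depend only on the fixed parameters $(m,\beta,\theta,K,\gamma,\ell)$, and they may change from line to line. In particular, they do not depend on $\eta$, $\eps$, $u$, or $v$. The number $\eta\in(0,1)$ is chosen small in terms of the fixed parameters, and we decrease it finitely many times. We always assume $0<\eps\le\eta$, so that $\eps^2\le\eta\eps$.

\subsection{Optimal Policies of the Perturbed Games}

We first show that the optimally controlled dynamics of every game in $\mathcal U_\eps$ have the following form.

\begin{definition}\label{def:nf}
A game on $X$ with unique minimizers $a_\mu(x)$ is in \emph{normal form} if there are a constant $\sigma>0$, depending only on the fixed parameters, and $\R^m$-valued maps $e(\mu)$ and $s_t(x,\mu)$ such that, for all $t\ge0$, $x,x'\in\R^m$, and $\mu,\nu\in\P(X)$,
\begin{align}
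&P_\mu(\cdot|o)=(1-\theta)\delta_o+\theta\delta_{[e(\mu)]_0},\qquad P_\mu(\cdot|[x]_t)=(1-\theta)\delta_o+\theta\delta_{[\Lambda x+s_t(x,\mu)]_{t+1}},\label{eq:N1}\\
&|s_t(x,\mu)|\le C\eta\eps,\qquad|s_t(x,\mu)-s_t(x',\nu)|\le C\eta\eps\big(|x-x'|+W_1(\mu,\nu)\big),\label{eq:N2}\\
&|e(\mu)|\le C\eps,\qquad\big|e(\mu)-e(\nu)+\sigma\eps(z(\mu)-z(\nu))\big|\le C\eta\eps\,W_1(\mu,\nu).\label{eq:N3}
\end{align}
\end{definition}

A game in normal form satisfies Assumption~\ref{as:reg} with the constants $\theta$, $K$, and $L=C\eps$. Parts a) and c) are clear. For part b), two points of the same torus give the ratio at most $\theta(\Lambda+C\eta\eps)\le K$, and two points of different components give the ratio at most $\theta$.

\begin{lemma}\label{lem:control}
Suppose $\beta K^2<\theta$. Then every game in $\mathcal U_\eps$ is in normal form. Moreover, $V_\mu$ is $C$-Lipschitz on $X$, and
\begin{equation}\label{eq:growth}
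Q_\mu(x,a)\ge V_\mu(x)+\tfrac14|a-a_\mu(x)|^2,\qquad|a_\mu(x)-a_\nu(x)|\le C\eps\,W_1(\mu,\nu).
\end{equation}
\end{lemma}

\begin{proof}
Put $\lambda=\beta\theta$. Then $\lambda\Lambda<\lambda\Lambda^2<\beta K^2/\theta<1$. The subscripts $x$ and $a$ denote partial derivatives. On the tori, $f_x=\Lambda I+u_x$ and $f_a=u_a$. At $o$, we have $f_a=I+u_a$.

\proofpart{1}{Regularity of the value function}
Fix $\mu$, and let $B=(4\pi^2\sqrt m+1)/(1-\lambda\Lambda^2)$. Let $\mathcal V$ be the set of functions $V:X\to\R$ that are $C^2$ on the tori, with $|\nabla V|\le B\eps$ and $|D^2V|\le B\eps$. For $V\in\mathcal V$, let
\[
Q(x,a)=c(x,a,\mu)+\beta(1-\theta)V(o)+\lambda V(f(x,a,\mu)),\qquad TV(x)=\min_{a\in A}Q(x,a).
\]
We have $Q_a=a+O(\eps)$ and $Q_{aa}=I+O(\eps)$. Hence the minimizer is unique and interior, and it is $C^1$ in $x$ by the implicit function theorem. It follows that $TV$ is $C^2$ on the tori, with
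\[
\nabla TV=Q_x,\qquad D^2TV=Q_{xx}-Q_{xa}Q_{aa}^{-1}Q_{ax}
\]
at the minimizer. On the tori, $Q_{xa}=O(\eta\eps)$ and
\[
\max\{|Q_x|,|Q_{xx}|\}\le(4\pi^2\sqrt m+\lambda\Lambda^2B)\eps+O(\eta\eps)=(B-1)\eps+O(\eta\eps).
\]
So $T\mathcal V\subset\mathcal V$ for small $\eta$. The iterates $T^n0$ converge uniformly to $V_\mu$. By the Arzel\`a--Ascoli theorem, $V_\mu$ is $C^1$ on each torus, and its gradient $g_\mu$ is bounded by $B\eps$ and is $B\eps$-Lipschitz there. Since also $|V_\mu|\le C$, the function $V_\mu$ is $C$-Lipschitz on $X$.

\proofpart{2}{Optimality conditions}
We have $\nabla_aQ_\mu=a+v_a+\lambda f_a^\top g_\mu(f)$. The last two terms are $O(\eps)$ and are $O(\eps)$-Lipschitz in $a$. Thus $Q_\mu(x,\cdot)$ is $\frac12$-strongly convex, with an interior minimizer $a_\mu(x)=O(\eps)$. This gives the first inequality in \eqref{eq:growth}. With $u$, $v$, $f$, and their derivatives evaluated at $(x,a_\mu(x),\mu)$, we have
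\begin{align}
a_\mu(x)&=-v_a-\lambda f_a^\top g_\mu(f),\label{eq:foc}\\
g_\mu(x)&=\eps D\varphi(x)^\top z(\mu)+v_x+\lambda f_x^\top g_\mu(f)\qquad(x\ne o).\label{eq:env}
\end{align}
The second identity holds because $Q_\mu(\cdot,a_\mu(x))-V_\mu$ is differentiable and has a minimum at $x$. Define
\[
e(\mu)=a_\mu(o)+u(o,a_\mu(o),\mu),\qquad s_t(x,\mu)=u\big([x]_t,a_\mu([x]_t),\mu\big).
\]
Then \eqref{eq:N1} holds, $e=O(\eps)$, and $s_t=O(\eta\eps)$. On each torus, the right-hand side of \eqref{eq:foc} is $O(\eta\eps)$-Lipschitz as a function of $(x,a)$, because $f_a=u_a$ there. Hence $a_\mu$ is $O(\eta\eps)$-Lipschitz on each torus, and so is $s_t(\cdot,\mu)$ on $\R^m$.

\proofpart{3}{Dependence on the mean-field term}
Fix $\mu$ and $\nu$. Write $W=W_1(\mu,\nu)$, $\Delta z=z(\mu)-z(\nu)$, $\Delta g=g_\mu-g_\nu$, $\Delta a=a_\mu-a_\nu$, and $\Gamma=\sup|\Delta g|$. On the tori, subtracting the two instances of \eqref{eq:foc} gives $|\Delta a|\le C\eta\eps(W+\Gamma+|\Delta a|)$. Hence $\Delta a$ and $s_t(\cdot,\mu)-s_t(\cdot,\nu)$ are $O(\eta\eps(W+\Gamma))$ there. Subtracting the two instances of \eqref{eq:env}, and using that $g_\nu$ is Lipschitz, we get
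\begin{equation}\label{eq:Dg}
\Delta g(x)=\eps D\varphi(x)^\top\Delta z+\lambda\Lambda\,\Delta g\big(f(x,a_\mu(x),\mu)\big)+O\big(\eta\eps(W+\Gamma)\big).
\end{equation}
Since $\lambda\Lambda<1$, taking suprema yields $\Gamma=O(\eps W)$. This completes the proof of \eqref{eq:N2}, and it shows that the error term in \eqref{eq:Dg} is $O(\eta\eps W)$.

Now iterate \eqref{eq:Dg} along the orbit $x_0=e(\mu)$, $x_{t+1}=\Lambda x_t+s_t(x_t,\mu)$, which satisfies $|x_t|\le C\eps\Lambda^t$. The matrix $D\varphi([x_t]_t)$ equals $2\pi I+O(\eps\Lambda^t)$ if $\ell$ divides $t$, and it vanishes otherwise. As $\sum_t(\lambda\Lambda^2)^t<\infty$, we obtain
\begin{equation}\label{eq:Dg0}
\Delta g([e(\mu)]_0)=\frac{2\pi\eps}{1-(\lambda\Lambda)^\ell}\,\Delta z+O(\eta\eps W).
\end{equation}
Finally, put $\Delta e=e(\mu)-e(\nu)$. The definition of $e$ and \eqref{eq:foc} at $x=o$ give
\begin{align*}
\Delta e&=\Delta a(o)+O\big(\eta\eps(W+|\Delta a(o)|)\big),\\
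\Delta a(o)&=-\lambda\,\Delta g([e(\mu)]_0)+O(\eps|\Delta e|)+O\big(\eta\eps(W+|\Delta a(o)|)\big).
\end{align*}
So $\Delta a(o)$ and $\Delta e$ are $O(\eps W)$, which completes the proof of \eqref{eq:growth}. Substituting these bounds and \eqref{eq:Dg0} into the last display gives \eqref{eq:N3} with $\sigma=2\pi\lambda/(1-(\lambda\Lambda)^\ell)$.
\end{proof}

\subsection{Reduction to a Finite-dimensional Equation}

The map $R$ is only H\"older continuous, so we cannot apply a contraction argument to it. Instead, we label each orbit by its asymptotic position $\xi=\lim_t\Lambda^{-t}x_t$ rather than by its initial point. For fixed $\xi$, the dependence on $\mu$ becomes contractive, and all the roughness is collected in a single equation for $\xi$.

\begin{lemma}\label{lem:reduction}
Consider a game in normal form, and let $\tau=\sigma\theta(1-\theta)$. There are continuous maps $M:\R^m\times\P(X)\to\P(X)$ and $G:\R^m\times\P(X)\to\R^m$ with the following properties:
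\begin{itemize}
\item[i)] $G(\xi,\cdot)$ is $C\eps$-Lipschitz and $M(\xi,\cdot)$ is $\frac12$-Lipschitz. We denote the unique fixed point of $M(\xi,\cdot)$ by $\mu_\xi$.
\item[ii)] If $G(\xi,\mu)=0$, then $M(\xi,\mu)=R(\mu)$.
\item[iii)] $G(\xi,\mu_\xi)=\tau\eps H(\xi)$, where
\begin{equation}\label{eq:H}
H(\xi)=\frac{\xi}{\tau\eps}+E(\xi)+\sum_{j=0}^\infty q^j\varphi(b^j\xi),
\end{equation}
the function $E$ is bounded, and $|E(\xi)-E(\xi')|_\infty\le\frac q4|\xi-\xi'|_\infty^{\alpha_*}$ for all $\xi,\xi'$.
\item[iv)] If $|\xi-\xi'|\le\frac14$, then $C^{-1}|\xi-\xi'|^{\alpha_*}\le W_1(\mu_\xi,\mu_{\xi'})\le C|\xi-\xi'|^{\alpha_*}$.
\end{itemize}
In particular, $\mu_\xi\in\E$ whenever $H(\xi)=0$.
\end{lemma}

\begin{proof}
\proofpart{1}{Definition of the maps}
Fix $(\xi,\mu)$. By \eqref{eq:N2}, the right-hand side of
\begin{equation}\label{eq:shadow}
y_t=-\sum_{i=0}^\infty\Lambda^{-i-1}s_{t+i}\big(\Lambda^{t+i}\xi+y_{t+i},\mu\big),\qquad t\ge0,
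\end{equation}
is a contraction on bounded sequences. So \eqref{eq:shadow} has a unique bounded solution, and $|y_t|\le C\eta\eps$. The points $x_t=\Lambda^t\xi+y_t$ satisfy $x_{t+1}=\Lambda x_t+s_t(x_t,\mu)$. Define
\[
M(\xi,\mu)=(1-\theta)\delta_o+(1-\theta)\sum_{t=0}^\infty\theta^{t+1}\delta_{[x_t]_t},\qquad G(\xi,\mu)=x_0-e(\mu).
\]
If $x_0=e(\mu)$, then $M(\xi,\mu)$ is invariant under $P_\mu$ by \eqref{eq:N1}. This proves ii).

\proofpart{2}{Upper bounds on increments}
Let $y_t'$ and $x_t'$ correspond to another pair $(\xi',\mu')\neq(\xi,\mu)$. Put $r=|\xi-\xi'|$, $W=W_1(\mu,\mu')$, $\bar\alpha=(1+\alpha_*)/2$, and $w_t=\min\{1,\Lambda^tr\}^{\bar\alpha}$. Then
\begin{equation}\label{eq:w}
\min\{1,\Lambda^tr\}\le w_t,\qquad w_{t+i}\le\Lambda^{\bar\alpha i}w_t,\qquad\sum_{t=0}^\infty\theta^tw_t\le Cr^{\alpha_*}.
\end{equation}
To see the last bound for $r>0$, note that $\theta^tw_t/r^{\alpha_*}$ equals $(\Lambda^tr)^{\bar\alpha-\alpha_*}$ when $\Lambda^tr<1$, and equals $(\Lambda^tr)^{-\alpha_*}$ otherwise. Both ranges give bounded geometric sums.

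The two bounds in \eqref{eq:N2} imply
\[
|s_t(x_t,\mu)-s_t(x_t',\mu')|\le C\eta\eps\,(w_t+|y_t-y_t'|+W).
\]
The number $S=\sup_t|y_t-y_t'|/(w_t+W)$ is finite, since $w_t+W\ge w_0+W>0$. By \eqref{eq:shadow} and \eqref{eq:w}, we have $S\le C\eta\eps(1+S)\sum_i\Lambda^{-(1-\bar\alpha)i}$. Hence $S\le C\eta\eps$, and so
\begin{equation}\label{eq:Dy}
\sum_{t=0}^\infty\theta^t|y_t-y_t'|\le C\eta\eps\,(r^{\alpha_*}+W).
\end{equation}
Since $d([x_t]_t,[x_t']_t)\le Cw_t+|y_t-y_t'|$, it follows that
\[
W_1\big(M(\xi,\mu),M(\xi',\mu')\big)\le Cr^{\alpha_*}+C\eta\eps W .
\]
Together with \eqref{eq:N3} and the term $t=0$ of \eqref{eq:Dy}, this proves i) and the continuity of $M$ and $G$.

From now on, take $\mu=\mu_\xi$ and $\mu'=\mu_{\xi'}$. The last display gives $W\le Cr^{\alpha_*}$ for every $r$, which contains the upper bound in iv). Thus \eqref{eq:Dy} becomes
\begin{equation}\label{eq:Dy2}
\sum_{t=0}^\infty\theta^t|y_t-y_t'|\le C\eta\eps\,r^{\alpha_*}.
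\end{equation}

\proofpart{3}{The reduced equation}
Let $e_1=e+\sigma\eps z$. By \eqref{eq:N3}, this function is $O(\eps)$ and is $C\eta\eps$-Lipschitz. Since $\varphi$ vanishes outside $X_0$,
\[
z(\mu_\xi)=\theta(1-\theta)\sum_{j=0}^\infty q^j\varphi(b^j\xi+y_{j\ell}).
\]
Hence $G(\xi,\mu_\xi)=\xi+y_0+\sigma\eps z(\mu_\xi)-e_1(\mu_\xi)$ equals $\tau\eps H(\xi)$, with the bounded function
\[
E(\xi)=\frac{y_0-e_1(\mu_\xi)}{\tau\eps}+\sum_{j=0}^\infty q^j\big(\varphi(b^j\xi+y_{j\ell})-\varphi(b^j\xi)\big).
\]
By \eqref{eq:Dy2} and the bound on $W$, the first term changes by at most $C\eta r^{\alpha_*}$ between $\xi$ and $\xi'$. The function $\varphi(x+y)-\varphi(x)$ is $C$-Lipschitz in $y$. As a function of $x$, it is bounded by $C|y|$ and is $C|y|$-Lipschitz. So the series changes by at most
\[
C\sum_{t=0}^\infty\theta^t\big(|y_t-y_t'|+\eta\eps\,w_t\big)\le C\eta\eps\,r^{\alpha_*}.
\]
Therefore $|E(\xi)-E(\xi')|\le C\eta r^{\alpha_*}$, and iii) holds for small $\eta$.

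\proofpart{4}{The lower bound on increments}
Let $0<r\le\frac14$. Choose $t\ge0$ such that $\bar r=\Lambda^tr$ lies in $(\frac1{4\Lambda},\frac14]$. Then $\theta^t=(r/\bar r)^{\alpha_*}\ge r^{\alpha_*}$. For small $\eta$, we have $|y_t-y_t'|\le\bar r/10$. So $0.9\,\bar r\le|x_t-x_t'|<\frac12$, and $d([x_t]_t,[x_t']_t)=|x_t-x_t'|$ because every torus has period at least $1$.

Consider the $1$-Lipschitz function $\psi=\min\{d(\cdot,[x_t]_t),\bar r\}$, and let $D_n=\psi([x_n']_n)-\psi([x_n]_n)$. We have $D_t\ge0.9\,\bar r$, and $D_n=0$ unless $\ell$ divides $n-t$. For $i\ge1$,
\[
|D_{t+i\ell}|\le\bar r,\qquad|D_{t-i\ell}|\le b^{-i}\bar r+|y_{t-i\ell}-y_{t-i\ell}'|\quad(\text{if }i\ell\le t).
\]
By \eqref{eq:Dy2} and \eqref{eq:param},
\[
\frac{W_1(\mu_\xi,\mu_{\xi'})}{\theta(1-\theta)}\ge\sum_{n=0}^\infty\theta^nD_n\ge\theta^t\bar r\Big(0.9-\frac q{1-q}-\frac1{qb-1}\Big)-C\eta\eps\,r^{\alpha_*}\ge\Big(\frac1{8\Lambda}-C\eta\eps\Big)r^{\alpha_*}.
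\]
This proves iv) for small $\eta$.
\end{proof}

\subsection{Construction of the Cantor Set}

The series in \eqref{eq:H} is a Weierstrass function. The error $E$ is only known to be H\"older continuous with the same exponent, so it need not become negligible at small scales. The next lemma shows that its small H\"older constant is enough.

For $k\ge1$ and $n\in\Z^m$, we call $b^{-k}(n+[-\frac14,\frac14]^m)$ a \emph{box of level $k$}. We say that this box is \emph{crossing} if, for each $i$ and each choice of sign, the $i$-th coordinate of $\pm H$ is at least $q^k/4$ on the face $\{\xi_i=b^{-k}(n_i\pm\frac14)\}$. Let $k_0$ be the least integer with $(qb)^{k_0}\ge1/(\tau\eps)$, and let $N=\lceil qb/56\rceil^m$. By decreasing $\eta$, we may assume $\sqrt m\,b^{-k_0}\le\frac14$.

\begin{lemma}\label{lem:zeros}
Let $H$ be as in Lemma~\ref{lem:reduction}. There are a cube $B_0$ of side at most $b^{-k_0}$ and a Cantor set $Z\subset B_0$ of zeros of $H$ such that
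\[
\dim_HZ\ge\frac{\log N}{\log b},\qquad\diam Z\ge\tfrac13b^{-k_0-1}.
\]
Moreover, for each $k>k_0$, the cube $B_0$ contains $N^{k-k_0}$ crossing boxes of level $k$, and every point of $Z$ lies within $|\cdot|_\infty$-distance $b^{-k}$ of all points of one of these boxes.
\end{lemma}

\begin{proof}
Let $H^k$ be given by \eqref{eq:H} with the series restricted to $j\le k$. For $k\ge k_0$, call a closed cube \emph{good of level $k$} if it has side $qb^{-k}/28$ and is centered at a zero of $H^k$. Since $H^{k_0}(\xi)-\xi/(\tau\eps)$ is bounded and continuous, Brouwer's theorem gives a zero of $H^{k_0}$. Hence there is a good cube $B_0$ of level $k_0$.

Let $B$ be good of level $k$. We have $1/(\tau\eps)\le(qb)^k$ and $\sum_{j\le k}(qb)^j\le2(qb)^k$. Comparing with the center of $B$, we get for all $\xi\in B$
\begin{equation}\label{eq:small}
|H^k(\xi)|_\infty\le\frac{qb^{-k}}{56}(1+4\pi)(qb)^k+\frac q4\,b^{-k\alpha_*}\le\frac{q^{k+1}}2 .
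\end{equation}
The side of $B$ is $qb/28$ times $b^{-k-1}$, and $\lfloor qb/28\rfloor-1\ge\lceil qb/56\rceil$ because $qb\ge168$. So we can choose $N$ distinct vectors $n\in\Z^m$ whose cells $b^{-k-1}(n+[-\frac12,\frac12]^m)$ lie in $B$.

Consider the box of level $k+1$ in one of these cells. On its face $\{\xi_i=b^{-k-1}(n_i\pm\frac14)\}$, the $i$-th coordinate of $\varphi(b^{k+1}\xi)$ equals $\pm1$. By \eqref{eq:small}, the $i$-th coordinate of $\pm H^{k+1}$ is at least $q^{k+1}/2$ on this face. Since $|H-H^{k+1}|_\infty\le q^{k+2}/(1-q)\le q^{k+1}/4$, the box is crossing.

The Poincar\'e--Miranda theorem \cite{Kul97} states that a continuous map from a cube in $\R^m$ to $\R^m$ has a zero if, for each $i$, its $i$-th coordinate is nonpositive on the lower $i$-th face and nonnegative on the upper one. So $H^{k+1}$ has a zero in the box. The good cube of level $k+1$ centered at this zero lies in $b^{-k-1}(n+[-\frac13,\frac13]^m)\subset B$.

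Starting from $B_0$, we obtain a nested family of good cubes in which each cube has $N\ge3$ children. For $k>k_0$, the $N^{k-k_0}$ cubes of level $k$ lie in distinct cells. They are therefore at mutual distance at least $b^{-k}/3$, and each shares its cell with a crossing box. Let $Z$ be the Cantor set of points that lie in a cube of every level. Then $H=0$ on $Z$ by \eqref{eq:small}, and all claims except the dimension bound follow.

Give each cube of level $k$ the mass $N^{-(k-k_0)}$. This defines a probability measure on $Z$. For $k>k_0$, a set of diameter $r\in[b^{-k-1}/3,b^{-k}/3)$ meets at most one cube of level $k$. Its mass is thus at most $N^{k_0}(3br)^{\log N/\log b}$. Summing over a fine cover of $Z$ gives $\dim_HZ\ge\log N/\log b$.
\end{proof}

We can now prove the main result of the paper.

\begin{theorem}\label{thm:main}
Let $m\ge1$, $\beta,\theta\in(0,1)$, and $K>1$ satisfy $\beta K^2<\theta$, and let $0<\gamma<m/\kappa$. There are $\eta,C>0$ such that the following hold for every $\eps\in(0,\eta]$ and every game in the open set $\mathcal U_\eps$:
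\begin{itemize}
\item[i)] Assumption~\ref{as:reg} holds with the constants $\theta$, $K$, and $L=C\eps$.
\item[ii)] The equilibrium set $\E$ contains a Cantor set $\mathcal C$ with
\[
\dim_H\mathcal C\ge\frac{m\log K}{\log(1/\theta)}-\gamma,\qquad\diam\mathcal C\ge C^{-1}\eps^{\kappa+\gamma}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:control}, the game is in normal form, which gives i). Let $\mathcal C=\{\mu_\xi:\xi\in Z\}$, with $Z$ from Lemma~\ref{lem:zeros}. Then $\mathcal C\subset\E$ by Lemma~\ref{lem:reduction}. Since $\diam B_0\le\frac14$, part iv) of that lemma shows that $\xi\mapsto\mu_\xi$ is a homeomorphism from $Z$ onto $\mathcal C$, and that
\[
\dim_H\mathcal C=\frac{\dim_HZ}{\alpha_*}\ge\frac{\log N}{\log(1/q)}\ge\frac m\kappa-\gamma ,
\]
where the last step uses \eqref{eq:param}. It also gives $\diam\mathcal C\ge C^{-1}q^{k_0}$. By the minimality of $k_0$, we have $(qb)^{k_0}\le C/\eps$. Using \eqref{eq:param} again, we get $q^{k_0}\ge(qb)^{-k_0(\kappa+\gamma)}\ge C^{-1}\eps^{\kappa+\gamma}$.
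\end{proof}

\begin{remark}
Theorem~\ref{thm:main} applies to every discount factor. Given $\beta$, take any $K\in(1,\beta^{-1/2})$ and any $\theta\in(\beta K^2,1)$. As $\theta\uparrow1$, we have $m/\kappa\to\infty$. Thus one-dimensional states and a single aggregate already give equilibrium sets of arbitrarily large dimension. The set $\mathcal U_\eps$ also contains strictly monotone potential games. To obtain one, take $u=0$ and let $v$ be a small multiple of $\int k(x,y)\,\mu(dy)$, where $k$ is a heat kernel on each torus, $k(o,o)=1$, and $k=0$ across components.
\end{remark}

The condition $\beta K^2<\theta$ was used only in Lemma~\ref{lem:control}. If we do not ask for an open set in the $C^2$ topology, it can be dropped.

\begin{corollary}\label{cor:sharp}
For all $m\ge1$, $\beta,\theta\in(0,1)$, and $K>1$, the exponent $\kappa$ in Theorem~\ref{thm:diam} cannot be increased, and the bound $m\log K/\log(1/\theta)$ in Theorem~\ref{thm:generic} cannot be decreased.
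\end{corollary}

\begin{proof}
On the same spaces $X$ and $A$, consider the game with $m$ aggregates given by $U=[-2,2]^m$, $c=\frac12|a|^2$, and $p=(1-\theta)\delta_o+\theta\delta_f$, where
\[
f(o,a,z)=[-\eps z]_0,\qquad f([x]_t,a,z)=[\Lambda x]_{t+1}.
\]
The optimal action is always $0$, and the hypothesis of Theorem~\ref{thm:generic} holds. For every shift $h\in[-1,1]^m$, the game is in normal form with $s_t=0$, $\sigma=1$, and $e(\mu)=-\eps(z(\mu)+h)$. The proof of Theorem~\ref{thm:main} then gives $\dim_H\E_h\ge m/\kappa-\gamma$ and $\diam\E_h\ge C^{-1}\eps^{\kappa+\gamma}$ for all small $\eps$, while $L=C\eps$. The space $X$ does not depend on $\eps$, and $\gamma$ is arbitrarily small.
\end{proof}

\begin{remark}
If $\beta K<1$, the games in this proof satisfy \cite[Assumption 1]{AySa23} with $\rho=1$, $K_2=\theta\Lambda$, $K_1=O(\eps)$, and arbitrarily small $L_1$, $L_2$, and $K_F$. So the requirement $K_2<1$ implicit in \cite[Theorem 1]{AySa23} cannot be replaced by uniform ergodicity, however weak the coupling is.
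\end{remark}

\section{An Application: Misspecified and Finite Models}

When equilibria are not unique, it is natural to discard those that do not survive misspecification of the model. In this section, we show that this criterion discards no point of $\mathcal C$. The perturbations that we allow need not be smooth. They may add noise with a density, change the survival probability, or replace $X$ by a finite set.

\begin{definition}
A \emph{$\delta$-approximation} of a game $(X,A,p,c,\beta)$ consists of a nonempty closed set $Y\subset X$ and continuous maps $\hat c:Y\times A\times\P(X)\to\R$ and $\hat p:Y\times A\times\P(X)\to\P(Y)$ such that, on $Y\times A\times\P(X)$,
\[
|\hat c-c|\le\delta,\qquad W_1(\hat p,p)\le\delta .
\]
Its equilibria are those of the game $(Y,A,\hat p,\hat c,\beta)$, where $\P(Y)$ is regarded as a subset of $\P(X)$.
\end{definition}

For $\mu\in\P(X)$, let $\hat Q_\mu$ and $\hat V_\mu$ solve the dynamic programming equations of the approximation. Its optimal actions and invariant measures need not be unique. We therefore define $\hat R(\mu)$ as the set of state marginals $\nu$ of those $\zeta\in\P(Y\times A)$ that satisfy
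\begin{equation}\label{eq:occ}
\int(\hat Q_\mu-\hat V_\mu)\,d\zeta=0,\qquad\nu(\cdot)=\int\hat p(\cdot|x,a,\mu)\,\zeta(dx,da).
\end{equation}
If $\mu\in\hat R(\mu)$, then disintegrating $\zeta$ gives an equilibrium $(\hat\pi,\mu)$ of the approximation. After a change on a $\mu$-null set, $\hat\pi(\cdot|x)$ is supported on the minimizers of $\hat Q_\mu(x,\cdot)$ for every $x\in Y$.

\begin{lemma}\label{lem:hatR}
Suppose $\beta K^2<\theta$, and consider a $\delta$-approximation, with $\delta\le1$, of a game in $\mathcal U_\eps$. Every minimizer of $\hat Q_\mu(x,\cdot)$ lies within $C\sqrt\delta$ of $a_\mu(x)$. The correspondence $\hat R$ has a closed graph and nonempty convex values, and
\[
W_1(\nu,R(\mu))\le C\delta^{\alpha/2}\qquad\text{for all }\mu\in\P(X),\ \nu\in\hat R(\mu).
\]
\end{lemma}

\begin{proof}
The conditions \eqref{eq:occ} are linear in $\zeta$ and closed in $(\mu,\zeta)$. By compactness, $\hat R$ has convex values and a closed graph. To see that $\hat R(\mu)\ne\emptyset$, run an optimal stationary policy from any initial state. By the continuity of $\hat p$, every limit point of the Ces\`aro averages of the state-action distributions satisfies \eqref{eq:occ}.

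Since $V_\mu$ is $C$-Lipschitz, we have $|\hat Q_\mu-Q_\mu|\le C\delta+\beta\sup_Y|\hat V_\mu-V_\mu|$ on $Y\times A$. Hence $|\hat Q_\mu-Q_\mu|\le C\delta$. If $a$ minimizes $\hat Q_\mu(x,\cdot)$, then \eqref{eq:growth} gives $|a-a_\mu(x)|\le C\sqrt\delta$. As $p$ is $C$-Lipschitz in the action, it follows that $W_1(\hat p(\cdot|x,a,\mu),P_\mu(\cdot|x))\le C\sqrt\delta$. Integrating against $\zeta$ gives $W_1(\nu,\nu P_\mu)\le C\sqrt\delta$, and Lemma~\ref{lem:response} completes the proof.
\end{proof}

\begin{theorem}\label{thm:robust}
In the setting of Theorem~\ref{thm:main}, fix $\eps\in(0,\eta]$. There are $\bar\delta,C_\eps>0$ such that, for every game in $\mathcal U_\eps$ and every $\delta$-approximation of it with $0<\delta\le\bar\delta$, the following hold:
\begin{itemize}
\item[i)] For every $\mu_*\in\mathcal C$, the approximation has an equilibrium $(\hat\pi,\hat\mu)$ such that $W_1(\hat\mu,\mu_*)\le C\delta^{\alpha/2}$ and, for all $x\in Y$, the measure $\hat\pi(\cdot|x)$ is supported within $C\delta^{\alpha/2}$ of $a_{\mu_*}(x)$.
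\item[ii)] The approximation has at least $C_\eps^{-1}\delta^{-\alpha(m/\kappa-\gamma)/2}$ distinct equilibrium state-measures.
\end{itemize}
\end{theorem}

\begin{proof}
Let $r=C\delta^{\alpha/2}$ be the bound in Lemma~\ref{lem:hatR}. Let $C_1$ be a large constant that depends only on the fixed parameters, and let $k$ be the largest integer with $q^k\ge C_1r$. We choose $\bar\delta\le1$ so small that $k>k_0$.

\proofpart{1}{Each crossing box yields an equilibrium}
Let $I$ be a crossing box of level $k$, and let $\Pi_I$ be the Euclidean projection onto $I$. To each $(\xi,\mu,\nu)\in I\times\P(X)\times\P(X)$, assign the set of triples $(\xi',\mu',\nu')$ such that
\begin{itemize}
\item $\xi'=\Pi_I(\xi-G(\xi,\mu))$,
\item $\mu'$ minimizes $\|\mu'-M(\xi,\mu)-\nu+R(\mu)\|_*$ over $\P(X)$,
\item $\nu'\in\hat R(\mu)$.
\end{itemize}
The function minimized here is convex in $\mu'$ and jointly continuous in all its arguments. So this correspondence has a closed graph and nonempty convex values, and it acts on a compact convex subset of a locally convex Hausdorff space. By the Kakutani--Fan--Glicksberg theorem \cite{Gli52}, every such correspondence has a fixed point. Let $(\xi,\mu,\nu)$ be one.

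Comparing $\mu$ with the candidate $\mu'=M(\xi,\mu)$ gives
\[
\|\mu-M(\xi,\mu)-\nu+R(\mu)\|_*\le W_1(\nu,R(\mu))\le r .
\]
Hence $W_1(\mu,M(\xi,\mu))\le2r$. By Lemma~\ref{lem:reduction},
\begin{equation}\label{eq:near}
W_1(\mu,\mu_\xi)\le4r,\qquad|G(\xi,\mu)-\tau\eps H(\xi)|\le C\eps r<\tau\eps q^k/4,
\end{equation}
provided that $C_1$ is large. Suppose that $\xi$ lies on the upper $i$-th face of $I$. Since $I$ is crossing, the $i$-th coordinate of $G(\xi,\mu)$ is then positive, which contradicts $\xi=\Pi_I(\xi-G(\xi,\mu))$. The lower faces are excluded in the same way. So $\xi$ is an interior point of $I$, and therefore $G(\xi,\mu)=0$.

By Lemma~\ref{lem:reduction}-ii), we now have $M(\xi,\mu)=R(\mu)$. Thus $\mu$ minimizes $\|\mu'-\nu\|_*$ over $\mu'\in\P(X)$, which means that $\mu=\nu\in\hat R(\mu)$. We have found an equilibrium state-measure of the approximation within $4r$ of $\mu_\xi$, for some $\xi\in I$.

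\proofpart{2}{Locating and counting the equilibria}
Let $\mu_*=\mu_{\xi_*}$ with $\xi_*\in Z$. Apply Step 1 to the crossing box of level $k$ that Lemma~\ref{lem:zeros} provides near $\xi_*$. By \eqref{eq:near} and Lemma~\ref{lem:reduction}-iv), the resulting equilibrium satisfies $W_1(\hat\mu,\mu_*)\le4r+Cq^k$. This is at most $Cr$, since $q^{k+1}<C_1r$. The claim about $\hat\pi$ follows from Lemma~\ref{lem:hatR} and \eqref{eq:growth}. This proves i).

Points $\xi,\xi'$ in distinct boxes of level $k$ inside $B_0$ satisfy $b^{-k}/2\le|\xi-\xi'|\le\frac14$. Hence $W_1(\mu_\xi,\mu_{\xi'})\ge C^{-1}q^k>8r$ if $C_1$ is large. So the $N^{k-k_0}$ crossing boxes yield distinct state-measures. Finally, \eqref{eq:param} gives $N^k\ge q^{-k(m/\kappa-\gamma)}$, and $q^k\le C\delta^{\alpha/2}$. As $k_0$ depends only on $\eps$ and the fixed parameters, ii) follows.
\end{proof}

We now apply this result to finite models. Let $Y\subset X$ have $n\le C\delta^{-m}$ points, and suppose that the open balls of radius $\delta$ around these points cover $X$. Let $(\psi_y)_{y\in Y}$ be a continuous partition of unity subordinate to these balls, such as the weights of multilinear interpolation on a grid. The \emph{interpolating finite model} is defined by
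\[
\hat c=c,\qquad\hat p(\{y\}|x,a,\mu)=\int_X\psi_y(x')\,p(dx'|x,a,\mu).
\]
We use interpolation because the nearest neighbor quantizer of \cite{AySa23} would make $\hat p$ discontinuous in the action for the present games.

\begin{corollary}\label{cor:finite}
In the setting of Theorem~\ref{thm:robust}, for $\delta\le\bar\delta$, every interpolating finite model with $n$ states has at least $C_\eps^{-1}n^{(1-\alpha-\alpha\gamma/m)/2}$ stationary equilibria, after enlarging $C_\eps$. The exponent is positive.
\end{corollary}

\begin{proof}
The model is a $\delta$-approximation, and $\delta^{-1}\ge C^{-1}n^{1/m}$. Apply Theorem~\ref{thm:robust}-ii), and use $\alpha/\kappa=1-\alpha$ and $\gamma<m/\kappa$.
\end{proof}

For any discount factor, this exponent can be made arbitrarily close to $\frac12$ by fixing $K\in(1,\beta^{-1/2})$ and letting $\theta\uparrow1$. We do not claim that it is optimal.

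\begin{remark}
Games in which the noise on the tori has a density do not belong to $\mathcal U_\eps$, and we do not claim that they have infinitely many equilibria. However, adding independent noise of mean size at most $\delta$ on the tori gives a $\delta$-approximation with $Y=X$. So the number of equilibria of the noisy game grows at least like a power of $1/\delta$ as the noise vanishes.
\end{remark}

\section{Conclusion}

In this paper, we studied how large the set of stationary equilibria of a discounted mean-field game can be when Wasserstein contraction is replaced by uniform ergodicity. Under Assumption~\ref{as:reg} and with $m$ aggregates, the set is generically finite for $K<1$. For $K>1$, the sharp generic bound on its dimension is $m\log K/\log(1/\theta)$. When $\beta K^2<\theta$, this bound is approached on open sets of smooth games with two-valued noise around weakly coupled monotone games. The resulting equilibria all survive misspecification, and interpolating finite models reproduce more of them as the grid is refined. Our results do not decide whether generic finiteness holds at $K=1$, or whether the dimension bound is also approached on $C^2$-open sets when $\beta K^2\ge\theta$.

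\end{document}
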